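\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}

\title{The Price of Rank in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank contextual bandit, a learner serves $S$ contexts with $K$ arms for $T$ steps, knowing only that the matrix of mean rewards has rank at most $r$. Such a matrix has about $r(S+K)$ parameters, which suggests a minimax regret of $\sqrt{r(S+K)T}$. Published upper bounds exceed this by a power of $S+K$ or of $T$, and the correct dependence on $r$ has remained open.

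In this paper, we show that the parameter count gives the wrong answer, and we find the right power of $r$ when arms are plentiful. We give an algorithm with regret $\tO(\sqrt{(r^3S+r^2K)T})$ on every bounded rank-$r$ matrix. We prove that every algorithm suffers regret $r^{1-o(1)}\sqrt{KT}$ once $S\ge r^2$ and $T$ is polynomially large. For $K\ge rS$ and such $T$, the minimax regret is therefore $\min\{r,\sqrt S\}^{1-o(1)}\sqrt{KT}$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

\noindent{\bf Low-rank bandits: background.}
A recommender that treats its users separately must try every item on every user. Collaborative filtering avoids this cost by assuming that a few hidden factors explain all preferences, so that the user--item matrix has low rank. Offline, one then samples entries at random and completes the matrix. Online, random entries are bad recommendations. As the system improves, it can afford only the entries that still look nearly optimal. These differ from user to user, and they need not form a pattern on which standard matrix completion works.

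\medskip\noindent{\bf Low-rank bandits: formally.}
Let $P\in[0,1]^{S\times K}$ be an unknown matrix of rank at most $r\le\min\{S,K\}$. At each step $t\in[T]$, a context $i_t\in[S]$ is drawn independently from an unknown distribution $\nu$. The learner sees $i_t$, picks an arm $j_t\in[K]$, and receives a noisy reward with mean $P_{i_tj_t}$. No features are given for contexts or for arms. The learner competes with the best arm of each context.

\medskip\noindent{\bf Low-rank bandits: prior work.}
Regret of order $T^{2/3}$ was obtained by Sen et al.\ \cite{Sen} under conditions on a nonnegative factorization, and by Jain and Pal \cite{JP} under incoherence. Order $\sqrt T$ is known at rank one \cite{JP} and under cluster structure \cite{Pal}. Baby and Pal \cite{BP} study matrices with a few dominating items.

Lee et al.\ \cite{Lee} considered \emph{lumpable} matrices, which have at most $r$ distinct rows. They placed the regret between $\sqrt{r(S+K)T}$ and $\tO(\sqrt{r^3(S+K)T})$; see Lu and Zhang \cite{LZ} for optimal regret in that model. For general rank $r$, the bound in \cite{Lee} grows as $T^{(3r+1)/(3r+2)}$. Jedra et al.\ \cite{Jedra} obtained $\tO(r^{5/4}(S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. They recorded as open whether $\tO(\sqrt{\mathrm{poly}(r)(S+K)T})$ is attainable.

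On the other side, the lower bound inherited from lumpable matrices is the parameter count. The lower bounds for linear bandits that are linear in the dimension \cite{DHK} use exponentially many arms, so they exceed this count only by a power of $\log K$. The question is thus:

\begin{quote}\em
Is the minimax regret $\sqrt{r(S+K)T}$ up to logarithmic factors? If it is not, what is the correct power of $r$?
\end{quote}

\noindent{\bf Lower bound: our contribution.}
The answer to the first question is no. Theorem~\ref{thm:lower} gives a lower bound of $r^{1-o(1)}\sqrt{KT}$ on instances of polynomial size. In particular, when $S=K=r^2$, low rank improves on the unstructured regret $\sqrt{SKT}$ by at most a factor $r^{o(1)}$, although it divides the number of parameters by about $r$.

\medskip\noindent{\bf Upper bound: our contribution.}
Theorem~\ref{thm:upper} gives regret $\tO(\sqrt{(r^3S+r^2K)T})$, with no assumption on incoherence, conditioning, gaps or $\nu$. This has the form asked for in \cite{Jedra}. When $K\ge rS$ and $S\ge r^2$ it matches the lower bound, so the correct power of $r$ is one.

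There are two limitations. For $K<rS$ our bounds need not match: at $S=K\ge r^2$ they place the power between $1$ and $3/2$. Also, the algorithm uses exhaustive search, so the result is statistical.

\medskip\noindent{\bf Techniques.}
The algorithm has to complete $P$ on an arbitrary set of entries, accurately on \emph{every} entry of most rows. It starts from a rough estimate and finds a few of its errors by sampling. The columns of those errors are then probed by all adjacent rows. We prove that, given these data, most of the remaining errors can be located from a short certificate. The certificate has fewer bits than the number of errors found, so it can be learned from a second sample of errors.

Several ingredients come from earlier work. Probing all rows on a small common set of columns appears in crowdsourcing \cite{SY} and in lumpable bandits \cite{Lee}. Choosing columns according to a residual is adaptive sampling \cite{DV}. Our certificates follow the container method of Kleitman and Winston \cite{KW}, with the log-determinant potential familiar from linear bandits \cite{APS} and Maurey's sampling argument \cite{Pisier}. Discarding a few coordinates so that the remaining vectors become cheap to describe is an idea from code sparsification \cite{KPS}. The lower bound uses the induced matchings of Ruzsa and Szemer\'edi \cite{RS}, built from Behrend's spheres \cite{Behrend}; see also \cite{AMS}.

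\section{Metrics, Models and Baselines}

\subsection{Metrics}

The regret of an algorithm is
\[
\E\sum_{t=1}^T\Big(\max_jP_{i_tj}-P_{i_tj_t}\Big).
\]
We write $\cR(S,K,r,T)$ for its minimax value in Model~\ref{mod:iid} below.

Throughout, $L=\lceil C_0\log(2SKT)\rceil$ for a large absolute constant $C_0$. In particular $S,K,T\le e^{L/100}$, and $L$ exceeds any absolute constant we need. The notation $O(\cdot)$ hides constants independent of $C_0$, and $\tO(\cdot)$ hides powers of $L$. In Section~\ref{sec:upper}, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in everything else. The Euclidean norm is $|\cdot|$.

\subsection{Models}

\begin{model}[Random contexts]\label{mod:iid}
The learner knows $S,K,r,T$. Contexts are drawn as in the introduction. Each play of a pair $(i,j)$ returns an independent draw from a fixed distribution with mean $P_{ij}$ and $1$-subgaussian noise.
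\end{model}

\begin{model}[Parallel rounds \cite{JP}]\label{mod:par}
Rewards are as above, and there are $s\le S$ contexts, which we also call rows. In each \emph{round}, every row plays one arm. Regret is summed over rows and rounds.
\end{model}

We design the algorithm in Model~\ref{mod:par} and transfer it to Model~\ref{mod:iid} at the end.

\subsection{Baselines and Standard Estimates}

\noindent{\bf Ignoring the rank.}
Running a minimax optimal $K$-armed algorithm \cite{AB} separately in each context gives
\begin{equation}\label{eq:trivial}
\cR(S,K,r,T)=O(\sqrt{SKT}).
\end{equation}

\noindent{\bf Estimating on average.}
The next three facts are standard, and we prove them in Appendix~\ref{app:standard}. Least squares controls the average error on any set of entries. This alone says nothing about the best entry of each row.

\begin{lemma}\label{lem:factor}
A matrix of rank at most $\rho$ with entries in $[-1,1]$ can be written as $(a_i\cdot b_j)$ with $a_i,b_j\in[-1,1]^\rho$.
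\end{lemma}

\begin{lemma}[Least squares]\label{lem:ls}
Let $M$ belong to the class of $n_1\times n_2$ matrices of rank at most $\rho$ with entries in $[-1,1]$, or to the same class with entries in $[0,1]$. Let $E$ be a set of entries with at most $D$ in each row, and let $\rho,n_1,m\le e^L$. From $m$ rounds of observations on $E$ with $1$-subgaussian noise, one can compute $\widehat M$ in the same class such that, with probability at least $1-2e^{-L}$,
\[
\sum_{e\in E}(\widehat M_e-M_e)^2=O\big(\rho(n_1+n_2)LD/m\big).
\]
\end{lemma}

\begin{lemma}[Energy test]\label{lem:energy}
Let $g\in\R^d$ with $d\le e^L$. Let all coordinates of $\xi,\xi'\in\R^d$ be independent, centered and $\sigma$-subgaussian. With probability at least $1-e^{-L}$,
\[
\big|(g+\xi)\cdot(g+\xi')-|g|^2\big|\le\tfrac12|g|^2+O(\sigma^2L\sqrt d).
\]
\end{lemma}

\section{Result I: Regret Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
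For all $S,K,T$ and $r\le\min\{S,K\}$,
\[
\cR(S,K,r,T)\le L^{17}\sqrt{(r^3S+r^2K)\,T}.
\]
\end{theorem}

We have not optimized the power of $L$. In the algorithm we take
\[
N=K+rS,\qquad p=4r,
\]
and we view a set of entries as a bipartite graph between rows and columns. The algorithm searches over the family supplied by the following lemma, which is proved in Appendix~\ref{app:cert}.

\begin{lemma}[Short certificates]\label{lem:cert}
Let $E$ be a bipartite graph with $n$ rows and $2N$ columns, whose row degrees are at most $D\le2N$. Assume $n,N,p,D\le e^{L/10}$, and put $\kappa=D/(8pL^3N)$. There is a family $\cZ$, depending only on $E,p,D,L$, with
\[
\log|\cZ|=O(p^2L^9N/D).
\]
Each $z\in\cZ$ specifies a positive definite $p\times p$ matrix $J^z_j$ for every column $j$, and a set $F^z\subseteq E$ with at most $7D/L^2$ edges in each row. The family has the following property.

Let $\mu$ be a probability vector on the columns. Let $a_i\in\R^p$ satisfy $|a_i|^2\le e^L$, and let $B_j\succeq0$ satisfy $\sum_j\tr B_j\le e^L$. Suppose that
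\begin{equation}\label{eq:hyp}
\sum_{j:(i,j)\in E}a_i^\top B_ja_i\le\kappa/L^2\qquad\text{for every row }i.
\end{equation}
Then some $z\in\cZ$ satisfies, with $\ell_{ij}=a_i^\top(J^z_j)^{-1}a_i$,
\begin{enumerate}
\item[(a)] $\sum_j\tr(B_jJ^z_j)\le16pL$;
\item[(b)] $\ell_{ij}\le1$ for all $(i,j)\in E\setminus F^z$;
\item[(c)] $\sum_{(i,j)\in E\setminus F^z}\mu_j\ell_{ij}\le2n\kappa$.
\end{enumerate}
\end{lemma}

To read the lemma, think of $a_i\cdot b_j$ as a residual that is small on some sampled columns, and of $B_j$ as a multiple of $b_jb_j^\top$ on those columns. By (a), most sampled $b_j$ lie in a small ellipsoid defined by $J^z_j$. Since $\cZ$ is small, this generalizes to unsampled columns. By (b), the residual of such a column is small on \emph{every} edge outside $F^z$.

\medskip\noindent{\bf The algorithm.}
Suppose there are $s$ rows and $T'$ rounds, with $sT'\le22T$. Each row keeps a set $A_i$ of active arms, initially $[K]$. A row with nothing else to do plays any active arm. Every step uses fresh samples. Put $\Lambda=L^{27}r^2N$ and $\varepsilon=\sqrt{\Lambda/(sT')}$.

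\begin{itemize}
\item {\sc Eliminate.} For $\tau=\frac12,\frac14,\dots$, as long as $\tau\ge\varepsilon$:
\begin{itemize}
\item[$\circ$] Run {\sc Complete}$(\tau,u)$ with $u=s\varepsilon/\tau$, padded to $\lfloor\Lambda/(u\tau^2)\rfloor$ rounds.
\item[$\circ$] Delete from each $A_i$ the arms whose estimate is more than $2\tau$ below the largest estimate in $A_i$.
\end{itemize}
\item {\sc Complete}$(\tau,u)$. Declare all pairs $(i,j)$ with $j\in A_i$ open. For $D=2^{\lceil\log_2K\rceil},\dots,2,1$, call a row large if it has more than $D/2$ open pairs, and do the following.
\begin{itemize}
\item[$\circ$] While there are at least $u/L^3$ large rows, let $E$ be the set of their open pairs and run {\sc Pass}$(E,\tau,u/L^3)$. It returns estimates on a set $E'\subseteq E$. Record them and close $E'$.
\item[$\circ$] Abandon the remaining large rows, closing their open pairs with estimate $0$.
\end{itemize}
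\end{itemize}

The work is done in {\sc Pass}$(E,\tau,u)$. Its input has $n\ge u$ rows, each of degree in $(D/2,D]$, so $nD/2<|E|\le nD$.

If $|E|\le2p^2L^{10}N$, the pass samples every edge $\lceil L^2/\tau^2\rceil$ times and returns the averages, with $E'=E$. Otherwise it sets
\[
k=\Big\lceil\frac{p^2L^{10}N}{D}\Big\rceil,\qquad D'=\Big\lceil\frac{|E|}N\Big\rceil,\qquad q=\frac{4k}u,\qquad q'=\frac{pL^3}{D'\tau^2}.
\]
In this case $k\le2p^2L^{10}N/D\le n$ and $D'\le2|E|/N$.

\begin{itemize}
\item Stage 1: A rough estimate.
\begin{itemize}
\item[$\circ$] Apply Lemma~\ref{lem:ls} on $E$ for $\lceil rNL^4/(n\tau^2)\rceil$ rounds, obtaining $\widehat P$ of rank at most $r$ with entries in $[0,1]$. Put $\Delta=P-\widehat P$. From now on subtract $\widehat P$ from all rewards, so that samples have mean $\Delta$.
\item[$\circ$] Split each column into copies of degree at most $D'$, dividing its edges among them. At most $K+N$ copies are needed. Add isolated zero columns to reach $2N$. The rank of $\Delta$ remains at most $2r$.
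\item[$\circ$] Let $\cZ$ be the family of Lemma~\ref{lem:cert} for this graph, and set $E'=E$.
\end{itemize}
\item Stage 2: Removing the errors. Repeat the following \emph{sweep} $L$ times, then return $\widehat P$ on $E'$.
\begin{enumerate}
\item \emph{Find errors.} Test each $e\in E'$ an independent Poisson$(q)$ number of times. A test averages $\lceil L^2/\tau^2\rceil$ samples, and is a \emph{hit} if the average exceeds $3\tau/4$ in absolute value. Shuffle the hits. The columns $j_1,\dots,j_k$ of the first $k$ hits are the \emph{anchors}. The next $k$ hits are kept for validation.
\item \emph{Fit the anchors.} Consider the $n\times k$ matrix $(\Delta_{ij_h})_{i,h}$ on the pairs with $(i,j_h)\in E$. Flag the rows with more than $p^2L^{12}$ such pairs. On the other rows apply Lemma~\ref{lem:ls} with rank $2r$ for $\lceil p^3L^{16}/\tau^2\rceil$ rounds. Write the fit as $(\hat a_i\cdot\hat b_h)$ using Lemma~\ref{lem:factor}.
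\item \emph{Check the rows.} Each unflagged row forms two independent estimates of its residual vector $g_i=(\Delta_{ij_h}-\hat a_i\cdot\hat b_h)_{h:(i,j_h)\in E}$, each with $\lceil pL^8/\tau^2\rceil$ samples per coordinate. Flag the row if their inner product exceeds $\tau^2/4$.
\item \emph{Sample all columns.} Sample each $e\in E$ an independent Poisson$(q')$ number of times. Let $y_e$ be the sum of these samples divided by $q'$.
\item \emph{Form candidates.} For each $z\in\cZ$ and column $j$, let $V_j$ be the set of unflagged rows $i$ with $(i,j)\in E\setminus F^z$. Let $H_j$ be the orthogonal projection of $\R^{V_j}$ onto $\{(\hat a_i\cdot\beta)_{i\in V_j}:\beta\in\R^{2r}\}$, and let $y_j=(y_{ij})_{i\in V_j}$. Define
\[
U(z)=\Big\{(i,j)\in E:\ i\notin V_j,\ \text{ or }\ (H_j)_{ii}>\frac{pL^2}{D'},\ \text{ or }\ |(H_jy_j)_i|>\frac\tau4\Big\}.
\]
\item \emph{Select.} Among the sets $U(z)$ of size at most $|E|/(4L)$, take one that contains the most validation hits, and remove it from $E'$.
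\end{enumerate}
\end{itemize}

A sweep stops without removing anything if it has fewer than $2k$ hits, or if no $U(z)$ is small enough. It also stops if the Poisson draws assign some row more than $2qD$ tests or more than $2q'D$ samples.

\begin{proposition}\label{prop:pass}
Let $e^{-L/20}\le\tau\le1$ and $e^{-L/10}\le u\le n$. A pass takes at most $L^{22}r^2N/(u\tau^2)$ rounds and always returns a set with $|E'|\ge\frac34|E|$. The expected number of edges of $E'$ whose estimate is wrong by more than $\tau$ is at most $3u$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:pass}.}
If $|E|\le2p^2L^{10}N$, then $D\le4p^2L^{10}N/u$, and the claim follows from the subgaussian tail bound. Assume the other case.

Step 1 of a sweep takes $O(p^2L^{12}N/(u\tau^2))$ rounds. Steps 2 and 3 take $O(p^3L^{20}/\tau^2)$, and step 4 takes $O(pL^3N/(n\tau^2))$. Since $u\le n$ and $ru\le N$, the bound on the number of rounds follows. The $L$ sweeps remove at most $|E|/4$ edges.

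By Lemma~\ref{lem:ls}, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:rough}
\sum_{e\in E}\Delta_e^2\le\tau^2|E|/L^2.
\end{equation}
Condition on such a $\widehat P$, and fix a factorization $\Delta_{ij}=a_i\cdot b_j$ with $a_i,b_j\in[-1,1]^{2r}$. Let $\varphi(e)$ be the probability that a test of $e$ is a hit. Then $\varphi(e)\ge\frac12$ if $|\Delta_e|>\tau$, and $\varphi(e)\le2e^{-L^2/32}$ if $|\Delta_e|\le\tau/2$. Put
\[
W=\sum_{e\in E'}\varphi(e).
\]
We show that, given the past, \emph{a sweep that starts with $W\ge u$ at least halves $W$ with probability $1-o(1)$.}

\smallskip\noindent\emph{The hits.}
Both $qD$ and $q'D$ are at least $L^3$. The limits on the Poisson draws are therefore exceeded with probability $o(1)$, and we may analyze the sweep without them. The number of hits is Poisson with mean $qW\ge4k$, so it is at least $2k$ with probability $1-o(1)$. Given their number, the shuffled hits are independent draws from the distribution $\mu(e)=\varphi(e)/W$ on $E'$. We write $\mu_j$ for its marginal on columns.

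Say that $z$ \emph{covers} column $j$ if
\begin{equation}\label{eq:cover}
(b_j,\beta)^\top J^z_j\,(b_j,\beta)\le\tau^2/L^2\qquad\text{for some }\beta\in\R^{2r}.
\end{equation}
This property is determined before the sweep begins. Since $\log|\cZ|=O(k/L)$, Hoeffding's inequality and a union bound show the following with probability $1-o(1)$. For every $z$, the $\mu$-mass of the columns it covers is within $0.01$ of the fraction of anchors it covers.

\smallskip\noindent\emph{The flagged rows.}
The anchors have at most $kD'\le4p^2L^{10}n$ edges, counted with multiplicity. Hence step 2 flags at most $4n/L^2$ rows. Since $k\le n$, Lemma~\ref{lem:ls} gives $\sum_i|g_i|^2\le n\tau^2/L^2$ over the other rows, with probability $1-o(1)$.

By Lemma~\ref{lem:energy}, with probability $1-o(1)$ every inner product in step 3 is within $|g_i|^2/2+\tau^2/8$ of $|g_i|^2$. A row flagged in step 3 then has $|g_i|^2>\tau^2/12$, so there are at most $12n/L^2$ such rows. Every row that stays unflagged has $|g_i|^2\le\tau^2$. We condition on all these events.

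\smallskip\noindent\emph{A good certificate.}
Let $\tilde a_i=(a_i,-\hat a_i)\in\R^p$ for unflagged rows, and $\tilde a_i=0$ for flagged rows. Put
\[
\tilde b_h=(b_{j_h},\hat b_h),\qquad B_j=\frac{\kappa}{L^2\tau^2}\sum_{h:j_h=j}\tilde b_h\tilde b_h^\top.
\]
The numbers $\tilde a_i\cdot\tilde b_h$ along an unflagged row are the coordinates of $g_i$, so \eqref{eq:hyp} holds for the vectors $\tilde a_i$. We have $pL^7/8\le\kappa k\le pL^7/4$, which gives $\sum_j\tr B_j\le p^2L^5/\tau^2\le e^L$.

Let $z^*$ be the certificate that Lemma~\ref{lem:cert} provides for $(\tilde a_i),(B_j),(\mu_j)$. It is independent of $y$ and of the validation hits. From here on, $J_j,V_j,H_j,\ell_{ij}$ refer to $z^*$. By (a),
\[
\frac1k\sum_{h=1}^k\tilde b_h^\top J_{j_h}\tilde b_h\le\frac{16pL^3\tau^2}{\kappa k}\le\frac{128\,\tau^2}{L^4}.
\]
Thus $z^*$ covers all but a $128/L^2$ fraction of the anchors. It therefore covers columns of total $\mu$-mass at least $0.98$.

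\smallskip\noindent\emph{The set $U(z^*)$ contains most errors.}
By (c), $\sum_j\mu_j\sum_{i\in V_j}\ell_{ij}\le2n\kappa\le D'/(2pL^3)$. The edges with $|\Delta_e|\le\tau/2$ have $\mu$-mass at most $2|E|e^{-L^2/32}/u=o(1)$. By Markov's inequality, edges $(i,j)$ of total $\mu$-mass $0.98-o(1)$ satisfy
\[
|\Delta_{ij}|>\frac\tau2,\qquad z^*\text{ covers }j,\qquad\sum_{i'\in V_j}\ell_{i'j}\le\frac{D'}{pL^2}.
\]
Fix such an edge. It lies in $U(z^*)$ unless $i\in V_j$ and $(H_j)_{ii}\le pL^2/D'$, so assume both.

Take $\beta$ from \eqref{eq:cover}. For $i'\in V_j$ put $\zeta_{i'}=\Delta_{i'j}-\hat a_{i'}\cdot\beta=\tilde a_{i'}\cdot(b_j,\beta)$. Cauchy--Schwarz gives $\zeta_{i'}^2\le\ell_{i'j}\tau^2/L^2$. By (b) we get $|\zeta_i|\le\tau/L$, and also
\[
|(H_j\zeta)_i|\le\sqrt{(H_j)_{ii}}\;|\zeta|\le\tau/L.
\]
Write $\Delta_j=(\Delta_{i'j})_{i'\in V_j}$. The vector $\Delta_j-\zeta$ lies in the range of $H_j$, so
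\[
|(H_j\Delta_j)_i-\Delta_{ij}|\le2\tau/L.
\]
The $y_e$ are independent, with means $\Delta_e$ and variances at most $2/q'$. Hence $(H_jy_j)_i$ has mean $(H_j\Delta_j)_i$ and variance at most $2(H_j)_{ii}/q'\le2\tau^2/L$. By Chebyshev's inequality, $|(H_jy_j)_i|>\tau/4$ with probability $1-O(1/L)$. Averaging over edges and applying Markov's inequality, we obtain $\mu(U(z^*))\ge0.9$ with probability $1-o(1)$.

\smallskip\noindent\emph{The set $U(z^*)$ is small.}
The flagged rows and $F^{z^*}$ contribute at most $23nD/L^2=O(|E|/L^2)$ edges. Since $\tr H_j\le p$, the condition on $(H_j)_{ii}$ contributes at most $2ND'/L^2=O(|E|/L^2)$ edges. For the last condition, note that
\[
\E\sum_j|H_j(y_j-\Delta_j)|^2\le2N\cdot\frac{2p}{q'}=O(\tau^2|E|/L^3).
\]
Together with \eqref{eq:rough}, this gives $\sum_j|H_jy_j|^2=O(\tau^2|E|/L^2)$ with probability $1-o(1)$. The last condition then also contributes $O(|E|/L^2)$ edges. Thus $|U(z^*)|\le|E|/(4L)$.

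\smallskip\noindent\emph{Selection.}
The validation hits are independent of all the sets $U(z)$. By Hoeffding's inequality, with probability $1-o(1)$ they estimate every $\mu(U(z))$ to within $0.01$. The selected set then has $\mu$-mass at least $0.88$. This proves the claim about a sweep.

\smallskip
Since $W$ never increases, each sweep multiplies $\E[W\mathbf 1\{W\ge u\}]$ by at most $3/4$. At the end, $E'$ contains at most $2W$ edges with $|\Delta_e|>\tau$. Including the event that \eqref{eq:rough} fails, their expected number is at most
\[
2u+2(3/4)^LSK+2e^{-L}SK\le3u.\tag*{$\square$}
\]

\medskip\noindent{\bf Proof of Theorem~\ref{thm:upper}.}

\noindent\emph{Completion.}
In every call to {\sc Complete} we have $\tau,u\ge\varepsilon\ge e^{-L/20}$, so Proposition~\ref{prop:pass} applies to each pass. A pass leaves at most $nD/4$ of its pairs open, and so it at least halves the number of large rows. There are therefore at most $L^2$ passes, which take at most $\Lambda/(u\tau^2)$ rounds in total.

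Say that a row \emph{fails} if some estimate in it is wrong by more than $\tau$. Counting the abandoned rows, the expected number of failing rows is at most $(3L^2+L)u/L^3\le u$.

\smallskip\noindent\emph{Parallel rounds.}
Suppose $\varepsilon\le\frac12$. A row that has not failed up to and including level $\tau$ retains a best arm, and all its active arms have gap at most $4\tau$. A row that first fails at level $\tau$ has gaps at most $8\tau$ from then on, because active sets only shrink. Failing rows thus cost at most $\sum_\tau8\tau\cdot s\varepsilon/\tau\le8Ls\varepsilon$ per round in expectation.

The other rows cost at most $8\tau s$ per round during level $\tau$, which lasts at most $\Lambda/(s\varepsilon\tau)$ rounds. They cost at most $8\varepsilon s$ per round after the last level. The regret is therefore at most
\begin{equation}\label{eq:parallel}
8L\Lambda/\varepsilon+16Ls\varepsilon T'=24L\sqrt{\Lambda sT'}.
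\end{equation}
If $\varepsilon>\frac12$, this bound holds because it exceeds $sT'$.

\smallskip\noindent\emph{Random contexts.}
We group contexts by frequency, as in \cite{Lee}. Assume $T\ge S$, since the theorem is trivial otherwise. Spend $T_0=\lceil\sqrt{ST}\rceil$ steps computing empirical frequencies $\hat\nu_i$. By Bernstein's inequality, with probability at least $1-1/T$ we have $|\hat\nu_i-\nu_i|\le\nu_i/2+L/T_0$ for all $i$. On this event, contexts with $\hat\nu_i<4L/T_0$ have $\nu_i\le10L/T_0$. Arbitrary play on them costs at most $10L\sqrt{ST}$.

Divide the other contexts into at most $L$ groups according to $\hat\nu_i\in(\pi,2\pi]$, where $\pi$ is a power of two. In a group of size $s$ we have $\pi/2\le\nu_i\le5\pi$, and hence $s\pi\le2$. Run the parallel algorithm on each group with $T'=\lfloor10\pi T\rfloor+1$. Since $\pi T\ge2L$, we have $sT'\le22T$.

A simulated round lasts until every context of the group has appeared. During it, each context repeats its prescribed arm, and only its first reward is passed to the algorithm. By a Chernoff bound on the arrivals of one fixed context, more than $T'$ rounds begin by time $T$ with probability at most $1/T$.

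The expected length of a round is at most $2(1+\log S)/\pi$. By Wald's identity, each context appears at most $10(1+\log S)\le L$ times per round in expectation. These counts are independent of the prescribed arms. The regret of a group is thus at most $L$ times \eqref{eq:parallel}, plus one. Summing over the groups gives $O(L^3\sqrt{\Lambda T})$, which also absorbs the earlier terms and is at most $L^{17}\sqrt{r^2NT}$.\hfill$\square$

\section{Result II: Regret Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $K\ge2$, $r\le\min\{S,K\}$, $m=\min\{r,\lfloor\sqrt S\rfloor\}$ and $T\ge(m^2K)^3$. Then
\[
\cR(S,K,r,T)\ge c\,m\,e^{-C\sqrt{\log m}}\sqrt{KT}.
\]
\end{theorem}

For $S=K=r^2$ and $T=r^{12}$, this exceeds $\sqrt{r(S+K)T}$ by a factor $r^{1/2-o(1)}$, while $L=O(\log r)$.

The construction hides about $m^2$ good entries independently of one another, mostly in different rows. A matrix supported on these entries alone could have rank of order $m^2$. We lower the rank to $m$ by also perturbing entries that are too costly for the learner to inspect.

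If $m$ is bounded by a constant, the theorem follows from the $K$-armed lower bound with a single context \cite[Theorem 15.2]{LS}. We assume from now on that $m$ is large.

\medskip\noindent{\bf A graph made of few induced matchings.}
Put $\ell=\lceil\sqrt{\log m}\rceil$ and $q=\lfloor m^{1/\ell}/4\rfloor\ge m^{1/\ell}/8$. By the pigeonhole principle, some set $Y\subseteq[q]^\ell$ of vectors of equal norm has size
\[
d=|Y|\ge\frac{q^\ell}{\ell q^2}\ge m\,e^{-O(\sqrt{\log m})}.
\]
In particular we may assume $d\ge80$.

Let $G$ have left vertices $[q]^\ell$, right vertices $[2q]^\ell$, and edges $(I,I+y)$ for $y\in Y$. Give the edge $(I,I+y)$ the color $2I+y\in[3q]^\ell$. Then
\begin{equation}\label{eq:induced}
\text{if $(I,J)$ and $(I',J')$ have the same color and $(I,J')\in G$, then $(I,J)=(I',J')$.}
\end{equation}
Indeed, write $J=I+y$ and $J'=I'+y'$. Equality of colors gives $J'-I=(y+y')/2$. This midpoint can lie on the same sphere as $y$ and $y'$ only if $y=y'$, and then $I=I'$. In particular, each vertex meets at most one edge of each color.

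\medskip\noindent{\bf The bandit instance.}
The contexts are the pairs $(I,\alpha)$ with $\alpha\in[d]$. There are $S_0=q^\ell d\le m^2\le S$ of them, and $\nu$ is uniform on them. The arms are the pairs $(J,\beta)$ with $\beta\in[w]$, where $w=\lfloor K/(2q)^\ell\rfloor\ge1$. Any remaining rows and columns of $P$ are zero.

Each of the $S_0$ edges $e=(I,J)$ of $G$ defines a \emph{block} of $dw$ entries. Put
\[
X=S_0dw,\qquad\tau=\tfrac1{10}\sqrt{X/T}.
\]
Then $d^2K/2^{\ell+1}\le X\le m^2K$. Since $T\ge X^3$, we have $\tau d\le\frac1{10}$ and $\tau^3T\le10^{-3}$.

Independently for each edge $e$, let $\theta_e$ be empty with probability $\frac12$. Otherwise let $\theta_e$ be a uniformly random entry of the block of $e$, which we call \emph{planted}. For each color $x$, let $a_x$ and $b_x$ be the indicator vectors of the rows and of the columns that contain a planted entry of an edge of color $x$. Define
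\[
P=\tfrac12\,\mathbf 1\{\text{the entry lies in a block}\}+\tau\sum_xa_xb_x^\top,
\]
and let the noise be standard Gaussian. The rank of $P$ is at most $q^\ell+(3q)^\ell\le m\le r$.

By \eqref{eq:induced}, an entry inside a block equals $\frac12+\tau$ if it is planted, and $\frac12$ otherwise. An entry outside the blocks lies in $[0,\tau d]$, so playing it costs at least $\frac14$. Changing $\theta_e$ from empty to an entry $f$ changes every mean by at most $\tau$. Inside the blocks, it changes only the mean of $f$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Fix an algorithm and let $\bar R$ be its regret averaged over $\theta$. Suppose that $\bar R<\tau T/40$. Let $n_f$ count the plays of an entry $f$, and let $n_{\rm out}$ count the plays outside the blocks. Then $\E n_{\rm out}\le4\bar R$.

Fix an edge $e$ and all other coordinates of $\theta$. Write $\Prob_f$ and $\Prob_\emptyset$ for the laws of the interaction when $\theta_e=f$ and when $\theta_e$ is empty. The chain rule gives
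\[
\mathrm{KL}(\Prob_\emptyset\,\|\,\Prob_f)\le\frac{\tau^2}2\,\E_\emptyset[n_f+n_{\rm out}].
\]
By the inequalities of Markov and Pinsker,
\[
\Prob_f\Big(n_f\ge\frac T{4S_0}\Big)\le\frac{4S_0}T\,\E_\emptyset n_f+\frac\tau2\sqrt{\E_\emptyset[n_f+n_{\rm out}]}.
\]

Now average over $f$ in the block, over the other coordinates of $\theta$, and over $e$. Conditioning on $\theta_e$ being empty at most doubles the expectation of a nonnegative variable. The blocks contain $X$ entries in all, so the average of $\E_\emptyset n_f$ is at most $2T/X$. The average of $\E_\emptyset n_{\rm out}$ is at most $8\bar R$. By Jensen's inequality, the averaged right side is at most
\[
\frac8{dw}+\frac12\sqrt{\frac{2\tau^2T}X+\frac{\tau^3T}5}\le0.2.
\]

Suppose that $\theta_e$ is not empty. With probability at least $1-(d-1)/(2d)\ge\frac12$, its row contains no other planted entry. By Chebyshev's inequality, its row appears at least $T/(2S_0)$ times with probability at least $1-4S_0/T\ge0.9$. On average over $e$, there is thus probability at least $0.5-0.1-0.2=0.2$ that both events hold while $\theta_e$ is played fewer than $T/(4S_0)$ times.

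In that case the row contributes at least $\tau T/(4S_0)$ to the regret. Different edges with this property have different rows. Therefore
\[
\bar R\ge S_0\cdot\frac12\cdot0.2\cdot\frac{\tau T}{4S_0}=\frac{\tau T}{40},
\]
a contradiction. We conclude that $\bar R\ge\sqrt{XT}/400\ge m\,e^{-O(\sqrt{\log m})}\sqrt{KT}$.\hfill$\square$

\medskip\noindent{\bf The minimax rate.}
For the upper bound below, use Theorem~\ref{thm:upper} when $r\le\sqrt S$ and \eqref{eq:trivial} otherwise.

\begin{corollary}
Let $m=\min\{r,\lfloor\sqrt S\rfloor\}$. If $K\ge\max\{2,rS\}$ and $T\ge(m^2K)^3$, then
\[
c\,e^{-C\sqrt{\log m}}\ \le\ \frac{\cR(S,K,r,T)}{m\sqrt{KT}}\ \le\ O(L^{17}).
\]
\end{corollary}

\section{Conclusion}

The regret of a low-rank contextual bandit is not determined by its number of parameters. When arms are plentiful, it grows almost linearly in the rank until $r$ reaches $\sqrt S$. Beyond that point, low rank gives almost no worst-case benefit. The reason is that the entries revealing the low-rank structure can be exactly those that the learner cannot afford to play.

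Three questions remain. The first is whether $r^3S$ can be replaced by $r^2S$ in Theorem~\ref{thm:upper}, which would settle the square case as well. That term comes only from fitting and checking the anchors. The second is whether the factor $e^{-C\sqrt{\log m}}$ can be removed from the lower bound. The third is whether the same regret is attainable in polynomial time.

\appendix

\section{Proving the Certificate Lemma}\label{app:cert}

A certificate is a sequence of moves, each of which updates the matrices $J_j$ at some neighbors of one row. We first define the moves, without reference to $(a_i)$, $(B_j)$ or $\mu$. We then show that the number of bits needed to describe a well-chosen move is proportional to the progress it makes. Put
\[
\lambda=e^{-3L},\qquad t=pL^3/D,\qquad\text{so that}\qquad\kappa=\frac1{8tN}.
\]
The size assumptions give $t\le e^{L/2}$ and $e^{-L/2}\le\kappa\le1$.

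\medskip\noindent{\bf States and discarded edges.}
A \emph{state} is a collection of matrices $J_j\succeq\lambda I$, one for each column. In the initial state, $J_j=\lambda I$. Write $\|x\|_j^2=x^\top J_j^{-1}x$.

For a given state and row $i$, start with $\cN_i$ equal to the set of all neighbors of $i$, and maintain
\[
R_i=\lambda I+\sum_{j\in\cN_i}J_j^{-1}.
\]
While some $j\in\cN_i$ has $\tr(R_i^{-1}J_j^{-1})>t$, remove the first such $j$ from $\cN_i$. Each removal lowers $\log\det R_i$ by more than $t$, since $\log\det(I-A)\le-\tr A$ for $0\preceq A\prec I$. Throughout, $\lambda I\preceq R_i\preceq(\lambda+D/\lambda)I$. There are thus at most $7pL/t=7D/L^2$ removals.

The removed edges, over all rows, form the set $F$ of the state. This set is recomputed from scratch for every state. When the removals stop,
\begin{equation}\label{eq:peel}
\tr(R_i^{-1}J_j^{-1})\le t,\quad\text{and hence}\quad\|x\|_j^2\le t\,x^\top R_ix,\qquad\text{for all }j\in\cN_i,\ x\in\R^p.
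\end{equation}

\medskip\noindent{\bf Atoms.}
Let $f$ be uniform on the unit sphere of $\R^p$. For a unit vector $v$, the even moments of $\sqrt p\,v\cdot f$ are at most those of a standard Gaussian, so $\E e^{p(v\cdot f)^2/4}\le\sqrt2$. By convexity, $\E e^{pf^\top Af/4}\le\sqrt2$ for every $A\succeq0$ of trace one.

Apply Markov's inequality and a union bound to the columns of a uniformly random orthogonal matrix. Since $\sqrt2\,pDe^{-L}<1$, there is an orthonormal basis $f_1,\dots,f_p$ with
\[
\|R_i^{-1/2}f_l\|_j^2\le4Lt/p\qquad\text{for all }l\in[p],\ j\in\cN_i.
\]
Fix one such basis for each state and row. The \emph{atoms} are the vector $0$ and the vectors $\pm\sqrt{p/(4Lt)}\,R_i^{-1/2}f_l$. They have $\|\cdot\|_j\le1$ for all $j\in\cN_i$.

For an integer $M\ge1$, put $Q=M^2L^2$. Call $x$ \emph{$M$-simple} if
\[
x=\frac{G_0}{20}+\frac MQ\sum_{l=1}^QG_l\qquad\text{for some atoms }G_0,\dots,G_Q.
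\]
There are at most $(2p+1)^{Q+1}\le e^{M^2L^3/4}$ such vectors.

\begin{lemma}\label{lem:maurey}
Suppose $M^2\ge4Lt\,v^\top R_iv$. For every linear functional $\phi$, there is an $M$-simple $x$ with $\phi(x)\le\phi(v)$ and $\|x-v\|_j\le\frac1{10}$ for all $j\in\cN_i$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the coefficients of $v$ in the basis of atoms have $\ell_1$-norm at most $2\sqrt{Lt\,v^\top R_iv}\le M$. So there are independent, identically distributed atoms $G_1,\dots,G_Q$ with mean $v/M$. Put $x_0=(M/Q)\sum_{l\ge1}G_l$.

For each $j\in\cN_i$ we have $\E\|x_0-v\|_j\le M/\sqrt Q=1/L$. The bounded differences inequality gives
\[
\Prob\big(\|x_0-v\|_j>\tfrac1L+\tfrac1{40}\big)\le e^{-L^2/3200}.
\]
Let $\phi_*$ be the largest value of $|\phi|$ on the atoms. By Chebyshev's inequality, $\phi(x_0-v)>\phi_*/20$ has probability at most $400/L^2$. Hence some outcome has $\phi(x_0-v)\le\phi_*/20$ and $\|x_0-v\|_j\le\frac1{20}$ for all $j\in\cN_i$. Take $x=x_0+G_0/20$, where $G_0$ is an atom with $\phi(G_0)=-\phi_*$.
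\end{proof}

\noindent{\bf Moves and the family $\cZ$.}
A \emph{move} consists of a row $i$, an integer $M\ge1$, and two $M$-simple vectors $x,x'$ for that row in the current state. Its \emph{cost} is $M^2$. For each $j$ in
\[
\cN_i(x)=\{j\in\cN_i:\|x\|_j\ge\tfrac9{10}\},
\]
the move performs the update
\begin{equation}\label{eq:move}
J_j\ \leftarrow\ J_j+x'x'^\top-(x-x')(x-x')^\top+\lambda I.
\end{equation}
A move is allowed if the result is again a state. The family $\cZ$ consists of the states, with their sets $F$, that can be reached from the initial state at total cost at most $\Theta=4320pL^3/\kappa$.

In any state, the sum of $e^{-L^3\cdot\mathrm{cost}}$ over all moves is at most $n\sum_{M\ge1}e^{-M^2L^3/2}\le\frac12$. The same sum over all finite sequences of moves is therefore at most $2$. Hence $|\cZ|\le2e^{L^3\Theta}$, that is, $\log|\cZ|=O(p^2L^9N/D)$.

\medskip\noindent{\bf Proof of Lemma~\ref{lem:cert}.}
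Given $(a_i)$, $(B_j)$ and $\mu$, put
\[
\omega_j=\frac{\mu_j}2+\frac1{4N},\qquad B'_j=B_j+\lambda\omega_jI,\qquad\Phi=\sum_j\Big(\omega_j\log\det(J_j/\lambda)-\tr(B'_jJ_j)\Big).
\]
The weights $\omega_j$ sum to one, and initially $\Phi\ge-1$. For every $J\succ0$,
\[
\log\det(J/\lambda)-\frac\lambda2\tr J\le p\log(2/\lambda^2)\le7pL.
\]
So in every state
\begin{equation}\label{eq:phi}
\Phi\le7pL-\tfrac12\sum_j\tr(B'_jJ_j).
\end{equation}
We keep making moves as long as some row $i$ satisfies
\[
\sigma_i:=\sum_{j\in\cN_i}\omega_j\|a_i\|_j^2>\kappa.
\]

\noindent\emph{Choosing a scale.}
Let $\psi(y)$ be the $\omega$-mass of $\{j\in\cN_i:\|a_i\|_j^2\ge y\}$. Since $\|a_i\|_j^2\le e^{4L}$,
\[
\int_{\kappa/2}^{e^{4L}}\psi(y)\,dy\ge\frac{\sigma_i}2,\qquad\text{while}\qquad\int_{\kappa/2}^{e^{4L}}\frac{dy}y\le5L.
\]
Thus some $y\ge\kappa/2$ has $y\psi(y)\ge\sigma_i/(10L)$. Put $v=a_i/\sqrt y$ and $\gamma=\sigma_i/y$. Then
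\begin{equation}\label{eq:level}
\omega\{j\in\cN_i:\|v\|_j\ge1\}\ge\frac\gamma{10L}.
\end{equation}

\noindent\emph{The cost.}
Since $\omega_j\ge1/(4N)$ and $\lambda|v|^2\le e^{-L}$,
\[
t\,v^\top R_iv\le te^{-L}+4tN\gamma\le\frac12+\frac\gamma{2\kappa}.
\]
By \eqref{eq:peel} and \eqref{eq:level}, the left side is at least $1$. It follows that $\gamma\ge\kappa$ and $t\,v^\top R_iv\le\gamma/\kappa$. The integer $M=\lceil2\sqrt{L\gamma/\kappa}\rceil$ therefore satisfies the condition of Lemma~\ref{lem:maurey}, and
\[
M^2\le9L\gamma/\kappa.
\]

\noindent\emph{The move.}
Choose $x$ by Lemma~\ref{lem:maurey} with $\phi=0$, and put $B=\sum_{j\in\cN_i(x)}B'_j$. Then choose $x'$ by the same lemma with $\phi(\cdot)=x^\top B(\cdot)$.

For $j\in\cN_i(x)$ we have $\|x-x'\|_j\le0.2$ and $\|x'\|_j\ge0.7$. Subtracting $(x-x')(x-x')^\top$ keeps $J_j$ positive definite, multiplies its determinant by at least $0.96$, and can only increase its inverse. Adding $x'x'^\top$ then multiplies the determinant by at least $1.49$. So the move \eqref{eq:move} is allowed, and it raises $\log\det J_j$ by at least $\frac13$. The set $\cN_i(x)$ contains the set in \eqref{eq:level}. The first part of $\Phi$ therefore rises by at least $\gamma/(30L)$.

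The sum $\sum_j\tr(B'_jJ_j)$ changes by $2x^\top Bx'-x^\top Bx+\lambda\tr B$. By the choice of $x'$, and because $B\succeq0$,
\[
2x^\top Bx'-x^\top Bx\le2x^\top Bv-x^\top Bx\le v^\top Bv.
\]
By \eqref{eq:hyp} and $\sigma_i>\kappa$,
\[
v^\top Bv\le\frac{\kappa/L^2+\lambda e^L}y\le\frac{2\gamma}{L^2}.
\]
Also $\lambda\tr B\le2e^{-2L}\le\gamma/L^2$. Altogether, $\Phi$ rises by at least $\gamma/(60L)$.

\smallskip\noindent\emph{Termination.}
Each move has $\gamma\ge\kappa$, so by \eqref{eq:phi} the process stops. The values $\gamma$ sum to at most $60L(7pL+1)\le480pL^2$. The total cost is thus at most $\Theta$, and the final state belongs to $\cZ$.

In the final state $\Phi\ge-1$, so \eqref{eq:phi} gives (a). Every row has $\sigma_i\le\kappa$, and $\mu_j\le2\omega_j$, which gives (c). Finally, for $j\in\cN_i$, inequality \eqref{eq:peel} gives
\[
\|a_i\|_j^2\le t\,a_i^\top R_ia_i\le t\lambda e^L+4tN\sigma_i\le1,
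\]
which is (b).\hfill$\square$

\section{Proving the Standard Estimates}\label{app:standard}

\noindent{\bf Proof of Lemma~\ref{lem:factor}.}
Choose columns that form a basis of the column space with maximal volume, that is, a barycentric spanner \cite{AK}. By Cramer's rule, every column $j$ is a combination of them with coefficients in $[-1,1]$. Let $b_j$ list these coefficients, and let $a_i$ list the entries of the chosen columns in row $i$. Pad with zeros if needed.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma~\ref{lem:ls}.}
Partition the factors of Lemma~\ref{lem:factor} by a grid of mesh $e^{-L}/(4\rho)$. Keep one matrix of the class from each cell that contains one. This gives an entrywise $e^{-L}$-net $\mathcal M$ inside the class, with $\log|\mathcal M|=O(\rho(n_1+n_2)L)$.

Give each row $D$ slots, holding its entries in $E$ and otherwise empty. In each round, each row picks a uniform slot and observes its entry, if there is one. Let $\widehat M$ minimize the squared loss over $\mathcal M$.

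For $f\in\mathcal M$, its loss minus that of $M$ is $Z(f)=\sum(\delta^2-2\delta\xi)$, summed over rows and rounds. Here $\delta$ is the sampled entry of $f-M$, taken to be zero for an empty slot, and $\xi$ is the noise. Since $\delta^2\le4$,
\[
\E e^{-(\delta^2-2\delta\xi)/4}\le\E e^{-\delta^2/8}\le e^{-\E\delta^2/16}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-L}$,
\[
\frac m{16D}\sum_{e\in E}(f_e-M_e)^2\le\frac{Z(f)}4+\log|\mathcal M|+L\qquad\text{for all }f\in\mathcal M.
\]
The net point $f_0$ closest to $M$ has $\E e^{Z(f_0)/4}\le\exp(n_1me^{-2L})\le e$. Hence $Z(\widehat M)/4\le Z(f_0)/4\le L+1$ with probability at least $1-e^{-L}$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma~\ref{lem:energy}.}
The difference equals $g\cdot\xi+(g+\xi)\cdot\xi'$. With probability at least $1-e^{-L}$, subgaussian tail bounds give
\[
|g\cdot\xi|=O(\sigma\sqrt L\,|g|),\qquad|\xi|=O(\sigma\sqrt{dL}),\qquad|(g+\xi)\cdot\xi'|=O(\sigma\sqrt L\,|g+\xi|),
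\]
where the last bound is applied conditionally on $\xi$. The difference is thus $O(\sigma\sqrt L\,|g|+\sigma^2L\sqrt d)$. The first term is at most $|g|^2/2+O(\sigma^2L)$.\hfill$\square$

\end{document}
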